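# One Individual or Two: The Limits of Coevolution on Deceptive OneMax Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a deceptive OneMax game, the bitstring nearer to a hidden equilibrium wins, except that each strategy may get the wrong result against $m$ opponents. Strategies within distance $\alpha n$ of the equilibrium always get the right result. For fixed $\alpha<1/2$ and exponential $m$, Benford and Lehre proved that mutation-based algorithms holding one individual need stretched-exponential time. They conjectured that larger populations do not help much unless they come with a feature such as crossover or an archive.

We determine how far this lower bound can be pushed. For fixed $\alpha$, the best runtime with one individual is $\exp(\Theta(D+\log n))$, where $D$ is the radius of the largest Hamming ball with at most $m$ points. It is therefore polynomial exactly when $m=n^{O(\log n)}$, and is $2^{\Theta(n)}$ for exponential $m$.

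The bound does not extend to two individuals. Suppose that $\rho=m/2^n$ is at most a constant below $1/2$, and that $\alpha n$ exceeds a large constant multiple of $\rho\sqrt n+\log n$. Then every black-box algorithm needs time $\exp(\Omega(\rho^2/\alpha+\log n))$, and two individuals with mutation alone need only $\exp(O(\rho^2/\alpha+\log n))$. As a statement about all mutation-only algorithms, the conjecture is thus false.

**CCS CONCEPTS:** Theory of computation → Theory of randomized search heuristics.

**KEYWORDS:** runtime analysis, coevolution, black-box complexity

## 1 INTRODUCTION

A coevolutionary algorithm learns about a strategy only by playing it against other strategies that it has produced. If the results between similar strategies are misleading, it must find opponents that are different enough to be trusted and close enough in strength to be informative. We ask how much machinery this requires.

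Runtime analyses of competitive coevolution now cover Bilinear [9] and Diagonal [10, 12]. There are also results on the retention of equilibria [2], and a general black-box framework for adversarial optimisation [11]. The work closest to our question is by Benford and Lehre [1], who introduced the class $\mathcal G_n(\alpha,m)$ of deceptive OneMax games. For constants $0<\delta\leqslant\alpha<1/2$, they showed that a coevolutionary univariate marginal distribution algorithm (UMDA) handles $m=(1-\alpha+\delta)^{-n}$ in time $O(n\log^2n)$ with high probability. They also showed that single-individual algorithms need time $\exp(n^{1/8})$ for every exponential $m$, without optimising the exponent $1/8$. They asked how much diversity is really needed. They conjectured that a population brings no substantial gain unless it is accompanied by a mechanism for diversity, such as crossover or an archive.

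We prove three results. The first two are for fixed $\alpha<1/2$.

- **Two individuals match or beat the UMDA bound (Theorem 2.1).** If $m\leqslant2^{\kappa n}$ for a constant $\kappa$ below the binary entropy $H(\alpha)$, then two lineages that take turns to overtake each other find the equilibrium in time $O(n\log n)$. This is optimal for unbiased mutation, and the range of $m$ contains that of the UMDA bound.
- **One individual fails much earlier than was known (Theorem 3.1).** Its optimal runtime is $\exp(\Theta(D+\log n))$, where $D$ is the radius of the largest Hamming ball with at most $m$ points. This is superpolynomial once $m=n^{\omega(\log n)}$, and is $2^{\Theta(n)}$ for exponential $m$. The lower bound allows adaptive mutation strengths and a complete record of past results.
- **No algorithm is more than polynomially better than two individuals (Theorem 4.1).** Here $\alpha$ may tend to zero. We assume $\rho=m/2^n\leqslant1/2-\varepsilon$ and $\alpha n\geqslant C(\rho\sqrt n+\ln n)$, where $C$ depends on the constant $\varepsilon>0$. The optimal runtime is then $\exp(\Theta(\rho^2/\alpha+\log n))$, both for unrestricted algorithms and for mutation-only algorithms with two individuals. The two individuals never differ in more than one bit.

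The conjecture in [1] is informal. Our results refute it when it is read as a claim about all population-based algorithms with unbiased mutation and no crossover or archive. Our algorithms are designed for this class of games, and we make no claim about conventional selection schemes.

Several ideas come from earlier work.

- Alternate overtaking drives Lehre and Lin's analysis of Diagonal [10], a game without deception.
- Judging a string by the statistics of its distant offspring is due to Doerr, Doerr and Kötzing [5], who used it on jump functions. There the middle levels report exact fitness values. Here an adversary controls a band of middle levels, and the main work is to show that this creates no local optima.
- Such a band resembles the unreliable boundary queries of Blum et al. [3].
- Hiding an optimum within the permitted error of an oracle is a familiar route to lower bounds, used for instance by Singer and Vondrák [14].
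- Exponential potentials go back to Hajek [7]. Doerr and Lengler [6] proved an exponential bound for one individual on long jump functions, assuming elitist selection.

The rest of this section fixes the model. Sections 2, 3 and 4 prove the three results in order. Standard inequalities are in Appendix A, and the longer calculations are in Appendix B.

### 1.1 Notation

Let $\mathcal X_n=\{0,1\}^n$, with Hamming distance $d_H$. The sets $S_r(x)$ and $B_r(x)$ consist of the strings at distance exactly $r$ and at most $r$ from $x$. We write $|B_r|$ for the size of the latter, and $y\sim S_r(x)$ for a uniform sample from the former. The binary entropy function is $H$, and $a_+=\max\{a,0\}$. We always assume that $n$ is large in terms of the quantities declared to be fixed.

### 1.2 Deceptive OneMax games

A function $g:\mathcal X_n^2\to\{-1,0,1\}$ with $g(x,y)=-g(y,x)$ is called a *game*, and $x$ *beats* $y$ if $g(x,y)=1$. Throughout, $0<\alpha<1/2$ and $1\leqslant m\leqslant 2^n$.

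**Definition 1.1** ([1]). *A game $g$ belongs to $\mathcal G_n(\alpha,m)$ if there are a string $x^*$ and a game $f$ with the following properties, where $d(x)=d_H(x,x^*)$.*

- **A0** *If $d(x)<d(y)$, then $f(x,y)=1$.*
- **A1** *If $\min\{d(x),d(y)\}<\alpha n$, then $g(x,y)=f(x,y)$.*
- **A2** *Each $x$ has at most $m$ opponents $y$ with $g(x,y)\neq f(x,y)$.*

The string $x^*$ beats every other string, so it is the unique Nash equilibrium. We call $d(x)$ the *level* of $x$, and $\{x:d(x)<\alpha n\}$ the *honest ball*. A pair on which $g$ and $f$ differ is *deceptive*.

### 1.3 Algorithms and runtime

An *unrestricted algorithm* performs a sequence of *steps*. Each step either creates a string of the algorithm's choice or queries $g$ on two strings already created. The *runtime* $T$ is the number of steps up to the first creation of $x^*$.

**Definition 1.2.** *A* $k$-individual algorithm *first creates a uniformly random string, which forms its population. Each generation then consists of one or more steps of the following kinds.*

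- *Choose a member $x$ of the population and a radius $r\in\{0,\dots,n\}$, and create an offspring $y\sim S_r(x)$.*
- *Query $g$ on two strings from the population and the offspring of this generation.*

*A generation ends by keeping at most $k$ of these strings as the new population and discarding the rest. Choices may be random and may depend on all previous choices and query results. The algorithm cannot read the bits of any string.*

Let $\mathsf T_k(\alpha,m)$ be the infimum, over $k$-individual algorithms, of the worst-case expected runtime on $\mathcal G_n(\alpha,m)$. Define $\mathsf T_*(\alpha,m)$ in the same way for unrestricted algorithms. Algorithms may depend on $n$, $\alpha$ and $m$. Clearly $\mathsf T_*\leqslant\mathsf T_2\leqslant\mathsf T_1$.

A radius drawn from $\mathrm{Bin}(n,1/2)$ gives a uniformly random offspring, so restarts are available. A procedure that takes at most $t$ steps and succeeds with probability at least $p$ therefore gives expected runtime $O(t/p)$.

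Apart from their arbitrary initial distribution, the single-individual algorithms of [1] are $1$-individual algorithms. Runtime in [1] counts only queries, but at least one query is required for every two offspring. Lower bounds on $T$ therefore transfer up to a constant factor. Our upper bounds all place $x^*$ in the population, as [1] requires.

### 1.4 Two preliminary results

Let $\mathrm{Finish}(x)$ be the following procedure: $\lceil3n\ln n\rceil$ times, sample $x'\sim S_1(x)$ and replace $x$ by $x'$ if $x'$ beats $x$.

**Lemma 1.3.** *If $d(x)<\alpha n$, then $\mathrm{Finish}(x)$ ends at $x^*$ with probability at least $1-n^{-2}$.*

*Proof.* By **A0** and **A1**, exactly the improving flips are accepted. The probability that some position is never tried is at most $n(1-1/n)^{3n\ln n}\leqslant n^{-2}$. □

**Lemma 1.4.** $\mathsf T_*(\alpha,m)=\Omega(n)$.

*Proof.* Choose $x^*$ uniformly and let $g(x,y)=\operatorname{sgn}(d(y)-d(x))$. Once the algorithm's random choices are fixed, its first $t$ steps form a ternary decision tree with at most $3^t$ nodes. Each node creates at most one string. Hence $\mathbb P[T\leqslant n/2]\leqslant3^{n/2}2^{-n}=o(1)$. □

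## 2 AN OPTIMAL UPPER BOUND FOR TWO INDIVIDUALS UNDER EXPONENTIAL DECEPTION

Algorithm 1 maintains a leader $x$ and a follower $y$, one level apart. A mutant of the follower is kept only if it beats the leader. The two lineages stay evenly matched, yet they influence each other only through their levels. Their parities differ, so they never meet on the same level, where **A0** gives no guarantee.

> **Algorithm 1** Overtaking
>
> 1. Sample $x$ uniformly. Sample $y$ uniformly among the strings at odd distance from $x$. Sample $y'\sim S_2(y)$.
> 2. If $x$ beats $y$ and $y'$ beats $x$, set $(x,y)\leftarrow(y',x)$. Otherwise return to line 1, giving up after $n$ attempts.
> 3. Repeat $\lceil n\ln n\rceil$ times: sample $y'\sim S_2(y)$, and if $y'$ beats $x$, set $(x,y)\leftarrow(y',x)$.
> 4. Run $\mathrm{Finish}(x)$.

In line 1, $y$ is an offspring of $x$ whose radius is $\mathrm{Bin}(n,1/2)$ conditioned to be odd. This is therefore a $2$-individual algorithm, and it takes $O(n\log n)$ steps.

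**Theorem 2.1.** *Fix $\alpha\in(0,1/2)$ and $\kappa<H(\alpha)$, and let $m\leqslant2^{\kappa n}$. On every $g\in\mathcal G_n(\alpha,m)$, Algorithm 1 ends at $x^*$ with probability at least $1-2n^{-2}$. Moreover, $\mathsf T_k(\alpha,m)=\Theta(n\log n)$ for all $k\geqslant2$.*

Since $\log_2(1/(1-\alpha))<H(\alpha)$, this covers every class to which the UMDA bound of [1] applies.

*Proof.* First run lines 1–3 on $f$ in place of $g$. Every query involves strings of opposite parity, so its result is determined by their levels.

For each integer $j\in[n/2,n/2+\sqrt n]$, line 1 produces $(d(x),d(y),d(y'))=(j,j+1,j-1)$ with probability $\Omega(1/n)$. An attempt therefore succeeds with probability $\Omega(n^{-1/2})$, and the algorithm gives up with probability $e^{-\Omega(\sqrt n)}$. Any successful attempt has $d(y)-2\leqslant d(y')<d(x)<d(y)$, so line 3 starts with $d(y)=d(x)+1$.

In line 3, the mutant wins exactly when both flipped bits were wrong. Each win lowers $d(x)$ by one and preserves $d(y)=d(x)+1$. A win has probability
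$$\frac{d(x)(d(x)+1)}{n(n-1)},\tag{1}$$
which is at least $\alpha^2$ while $d(x)\geqslant\alpha n$. By Theorem A.1, line 3 ends in the honest ball with probability $1-e^{-\Omega(n)}$.

Next we show that this run is unlikely to query a deceptive pair. We claim that, given the levels of all strings created so far, $x$ and $y$ are independent and each is uniform on its level. This holds when they are sampled in line 1. If it holds before $y'$ is sampled, then $(y,y')$ is independent of $x$, and its law is invariant under the isometries of the cube that fix $x^*$. Conditioning on $d(y')$ preserves both properties. Hence the claim holds for both $(x,y)$ and $(y',x)$. Which pair is kept depends only on levels, so the claim follows by induction.

Every query involves the current $x$. If $d(x)<\alpha n$, the query is not deceptive. If $\alpha n\leqslant d(x)\leqslant(1-\alpha)n$, then the claim, **A2** and (A.1) show that it is deceptive with probability at most
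$$m\Big/\binom n{d(x)}\leqslant(n+1)2^{(\kappa-H(\alpha))n}.$$
The case $d(x)>(1-\alpha)n$ arises only if one of the at most $n$ uniform samples of $x$ has such a level, which has probability $e^{-\Omega(n)}$.

By a union bound, the runs of lines 1–3 on $f$ and on $g$ coincide with probability $1-e^{-\Omega(n)}$. Lemma 1.3 gives the stated success probability, and restarts give $\mathsf T_2=O(n\log n)$.

For the lower bound, the game $\operatorname{sgn}(d(y)-d(x))$ can be simulated with one OneMax evaluation per string created. This turns any $k$-individual algorithm into a unary unbiased black-box algorithm. Every such algorithm needs $\Omega(n\log n)$ expected evaluations on any function with a unique optimum [13, Theorem 6]. □

The counters in Algorithm 1 are not the source of its advantage. Suppose that the rule in line 3 is applied forever to two independent uniform strings. With probability $\Omega(n^{-1/2})$ they start with $d(y)=d(x)+1$. The reciprocals of (1) sum to at most $n^2$, so the same proof shows that this memoryless rule finds $x^*$ within $2n^2$ generations with probability $\Omega(n^{-1/2})$. For one individual and exponential $m$, the next section makes the corresponding probability exponentially small.

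## 3 A TIGHT LOWER BOUND FOR THE RUNTIME OF SINGLE-INDIVIDUAL ALGORITHMS

Let $D=\max\{r\in\{0,\dots,n\}:|B_r|\leqslant m\}$.

**Theorem 3.1.** *Fix $\alpha\in(0,1/2)$ and let $c=(1/2-\alpha)^4/32$. For every $m$ there is $g\in\mathcal G_n(\alpha,m)$ on which every $1$-individual algorithm satisfies*
$$\mathbb P[T\leqslant t]\leqslant4te^{-cD}\qquad\text{for all integers }t\geqslant1.\tag{2}$$
*Moreover, $\mathsf T_1(\alpha,m)=\exp(\Theta(D+\log n))$, where the implied constants depend only on $\alpha$.*

By (A.2), we have $D=O(\log n)$ exactly when $m=n^{O(\log n)}$, and $D=\Theta(n)$ when $m=2^{\Omega(n)}$. Taking $t=\lfloor e^{cD/2}\rfloor$ thus replaces the sublinear exponent in [1, Theorem 3.3] by $\Omega(n)$, in both the time and the probability.

A non-uniform initial distribution does not help. If the game is translated by a uniformly random string, then the initial point is uniform relative to $x^*$, so (2) holds on average over the translates.

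### 3.1 The hard game

Set
$$\lambda=\tfrac12-\alpha,\qquad A=\Big\lfloor\frac{(1-\lambda)n}2\Big\rfloor,\qquad R=\min\Big\{D,\frac{\lambda n}2\Big\},\qquad w=\frac{\lambda R}8.$$
Fix any $x^*$, and let $F(x)=\min\{\max\{d(x),A\},n-A\}$. Define
$$g(x,y)=\begin{cases}0&\text{if }F(x)=F(y),\ d_H(x,y)\leqslant R\text{ and }d(x),d(y)\geqslant\alpha n,\\ \operatorname{sgn}(d(y)-d(x))&\text{otherwise.}\end{cases}$$
Since $R\leqslant D$, we have $g\in\mathcal G_n(\alpha,m)$.

The function $F$ is constant on two balls of radius $A$, centred at $x^*$ and at its complement. The second ball prevents an algorithm from finding the worst strategy and then flipping all its bits.

### 3.2 Dynamics of the mutation operator

Define the *depth* of a string by $j(x)=A-\min\{d(x),n-d(x)\}$, and put $\phi(x)=e^{\lambda j(x)}$. Thus $j(x)\geqslant0$ exactly on the two flat balls. The *length* of a mutation of radius $r$ is $r'=\min\{r,n-r\}$. The next lemma is proved in Appendix B.1.

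**Lemma 3.2.** *If $y\sim S_r(x)$, then $\mathbb E[\phi(y)]\leqslant2\exp(\lambda j(x)_+-\lambda^2r'/2)$. If also $r'\leqslant j(x)$, then $\mathbb E[\phi(y)]\leqslant\phi(x)$. A uniformly random string $y$ satisfies $\mathbb E[\phi(y)]\leqslant2$.*

The matching upper bound comes from mutations so large that the improving offspring greatly outnumber the deceptive opponents. It is proved in Appendix B.2.

**Lemma 3.3.** *For fixed $\alpha$, we have $\mathsf T_1(\alpha,m)\leqslant\exp(O(D+\log n))$.*

### 3.3 Proof of Theorem 3.1

By Lemmas 1.4 and 3.3, it suffices to prove (2). We may assume $D\geqslant1$. Run the algorithm for $t$ steps on the auxiliary game $\tilde g(x,y)=\operatorname{sgn}(F(y)-F(x))$.

Call an offspring of the parent $x$ *short* if $r'\leqslant j(x)$, and *long* otherwise. A short offspring has $F$-value $F(x)$ if $r\leqslant n/2$, and $n-F(x)$ otherwise. Its results under $\tilde g$ therefore do not depend on which bits were flipped. We may postpone sampling those bits until the algorithm has chosen its next parent.

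Stop the run early if one of the following *accidents* occurs.

1. The initial string, a long offspring, or a selected short offspring has depth at least $w$.
2. An offspring with $r'>R/2$ has non-negative depth.

Until then, every parent has depth less than $w\leqslant R/2$. In particular, every offspring with $r'>R/2$ is long.

**Claim 3.4.** *An accident occurs with probability at most $4te^{-\lambda^3R/16}$.*

*Proof of Claim 3.4.* By Lemma 3.2 and Markov's inequality, each step causes an accident of the second kind with probability at most $2e^{\lambda w-\lambda^2R/4}=2e^{-\lambda^2R/8}$.

For the first kind, let $\Phi$ be the sum of $\phi$ over the parent and the long offspring created so far in the current generation. Before the first step, set $\Phi=0$. A long offspring has $r'\geqslant j(x)_+$. By Lemma 3.2, each step (including the first) therefore increases $\Phi$ in conditional expectation by at most
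$$b=2e^{(\lambda-\lambda^2/2)w}.$$

At the end of a generation, selecting the parent or a long offspring cannot increase $\Phi$. If a short offspring is selected, we sample it at that moment, and the new value of $\Phi$ has conditional expectation at most $\phi(x)\leqslant\Phi$. Hence $\mathbb E[\Phi]\leqslant tb$ when the run stops.

An accident of the first kind makes $\Phi\geqslant e^{\lambda w}$, so it has probability at most $tbe^{-\lambda w}=2te^{-\lambda^3R/16}$. Adding the two bounds proves the claim. ⊡

Suppose that no accident occurs. Depth changes by at most $r'$ under mutation, so all strings created, including unselected short offspring, have depth less than $2w$. Since $A-\alpha n\geqslant\lambda n/2-1\geqslant2w$, none lies in the honest ball.

We check that $g$ and $\tilde g$ agree on every queried pair $y,z$. This is immediate unless $F(y)=F(z)\in\{A,n-A\}$. In that case both strings have non-negative depth, so each lies within distance $R/2$ of the parent or of its complement. Thus $d_H(y,z)\leqslant R$ or $d_H(y,z)\geqslant n-R$. The second alternative is impossible, because $y$ and $z$ lie in one ball of radius $A$ and $2A\leqslant n-\lambda n<n-R$. Hence $g(y,z)=0=\tilde g(y,z)$.

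The run on $g$ with the same random choices is therefore identical, and it does not create $x^*$ within $t$ steps. Since $R\geqslant\lambda D/2$, Claim 3.4 gives (2). □

## 4 A LOWER BOUND FOR ALL ALGORITHMS, MATCHED BY TWO INDIVIDUALS

We now allow $\alpha$ to depend on $n$, and measure deception by the rate $\rho=m/2^n$.

**Theorem 4.1.** *For every fixed $\varepsilon\in(0,1/2)$ there is $C>0$ such that the following holds for all large $n$. If*
$$\rho\leqslant\tfrac12-\varepsilon\qquad\text{and}\qquad\alpha n\geqslant C(\rho\sqrt n+\ln n),\tag{3}$$
*then*
$$\frac1C\Big(\frac{\rho^2}\alpha+\ln n\Big)\leqslant\ln\mathsf T_*(\alpha,m)\leqslant\ln\mathsf T_2(\alpha,m)\leqslant C\Big(\frac{\rho^2}\alpha+\ln n\Big).$$

**Corollary 4.2.** *Suppose that $\rho\leqslant1/2-\varepsilon$ for a fixed $\varepsilon>0$, and that $\alpha n=\omega(\log n)$. If $\rho=O(\sqrt{\alpha\log n})$, then a $2$-individual algorithm solves $\mathcal G_n(\alpha,m)$ in expected polynomial time. Otherwise no algorithm does.*

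*Proof.* In the first case $\rho\sqrt n=o(\alpha n)$, so (3) holds. In the second case, lower the rate to $\rho'=\min\{\rho,\alpha\sqrt n/(2C)\}$, which can only shrink the class. Then (3) holds for $\rho'$, and $\rho'^2/\alpha=\min\{\rho^2/\alpha,\alpha n/(4C^2)\}$ is not $O(\log n)$. □

For example, suppose that every strategy may get the wrong result against 49% of all opponents. Two individuals still succeed in polynomial time if the honest ball has radius $\Omega(n/\log n)$, and no algorithm does if the radius is $o(n/\log n)$.

Some bound on $\rho$ is needed. A fixed rate above $1/2$ allows all results between distinct strategies outside the honest ball to be decided by fair coins.

### 4.1 A decoy game

For the lower bound, the game imitates an honest game whose equilibrium lies a short distance from $x^*$.

**Lemma 4.3.** *Suppose that $\alpha\leqslant1/4$ and $v:=\rho\sqrt n/5\geqslant1$, and let $k=\lceil\alpha n+v\rceil$. There is a distribution on $\mathcal G_n(\alpha,m)$ under which every unrestricted algorithm satisfies $\mathbb P[T\leqslant t]\leqslant2t\exp(-v^2/(2k))$ for all $t$.*

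*Proof.* Note that $k<n/2$. Choose $x^*\sim S_k(1^n)$, and write $u(x)=d_H(x,1^n)$. For fixed $x$, the difference $d(x)-u(x)$ is a sum of $k$ signs drawn without replacement. The mean of $d(x)$ is
$$\bar d(x)=k+(1-2k/n)\,u(x).$$
Call $x$ *ordinary* if $|d(x)-\bar d(x)|\leqslant v$. Let $f(x,y)=\operatorname{sgn}(d(y)-d(x))$, and define
$$g(x,y)=\begin{cases}\operatorname{sgn}(u(y)-u(x))&\text{if $x$ and $y$ are both ordinary,}\\ f(x,y)&\text{otherwise.}\end{cases}$$

An ordinary string has $d(x)\geqslant k-v\geqslant\alpha n$, so **A1** holds. If $x,y$ are ordinary and $d(y)-d(x)>2v$, then $\bar d(y)>\bar d(x)$, and hence $u(y)>u(x)$. Every deceptive pair therefore has $|d(x)-d(y)|\leqslant2v$. The deceptive opponents of $x$ occupy at most $4v+1\leqslant5v$ levels, each of size at most $2^n/\sqrt n$. This gives **A2**.

Now run the algorithm on the fixed game $\operatorname{sgn}(u(y)-u(x))$. The strings it creates are independent of $x^*$. By Theorem A.1, each fails to be ordinary with probability at most $2e^{-v^2/(2k)}$. If all strings created in the first $t$ steps are ordinary, then the run on $g$ is identical for those steps, and none of these strings is $x^*$. □

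### 4.2 Testing a strategy

We turn to the upper bound. Define the *skill* of $y$ by $s(y)=n-2d(y)$. To *test* $y$, play it against $n^4$ fresh uniformly random opponents. It *fails* if its total payoff is negative. The next lemma is proved in Appendix B.3.

**Lemma 4.4.** *There is $C_1=C_1(\varepsilon)\geqslant4$ with the following property. Suppose that $\rho\leqslant1/2-\varepsilon$, and put $w=C_1(\rho\sqrt n+1)$. Then a string with $s(y)\geqslant w$ passes the test, and a string with $s(y)\leqslant-w$ fails it, except with probability at most $e^{-n^2/2}$.*

For the analysis we use an *ideal test*, in which these exceptional results are corrected. Let $\omega(y)$ be the probability that $y$ fails the ideal test. All that we use about $\omega$ is
$$\mathbb 1(s(y)\leqslant-w)\leqslant\omega(y)\leqslant\mathbb 1(s(y)<w).\tag{4}$$
Inside the band $|s(y)|<w$ the function $\omega$ may be arbitrary. When $\rho$ is near $1/2$, this band contains most of the cube.

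For $0<\tau<1$, let $\mu_x$ be the law of the string obtained by flipping each bit of $x$ independently with probability $(1-\tau)/2$. Our algorithm performs local search on the *loss*
$$L(x)=\mathbb E_{y\sim\mu_x}[\omega(y)].$$
For $d(x)=d$, define $\ell^-(d)=\mu_x(s\leqslant-w)$ and $\ell^+(d)=\mu_x(s<w)$. These numbers depend only on $n,d,\tau,w$, so the algorithm can compute them. Making one more bit of $x$ wrong stochastically decreases $s(y)$, so both are non-decreasing in $d$. By (4),
$$\ell^-(d(x))\leqslant L(x)\leqslant\ell^+(d(x)).\tag{5}$$

The loss can be far too small to estimate by sampling from $\mu_x$, so we sample each radius separately. Let $b_r$ be the probability that $\mathrm{Bin}(n,(1-\tau)/2)$ equals $r$. For each $r\in\{0,\dots,n\}$, test $N$ independent offspring from $S_r(x)$, and let $\hat p_r$ be the fraction that fail. Put
$$\hat L(x)=\sum_{r=0}^nb_r\hat p_r.$$
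With ideal tests, $\mathbb E[\hat L(x)]=L(x)$.

### 4.3 Dynamics of the loss

The parameter $\tau$ must be large enough to outweigh the adversary's control of the band, and small enough for $L$ to be estimated. The right value depends on the level of $x$, so we work through a decreasing sequence of target levels $\Delta$. Set
$$K=2000,\qquad h=\alpha n,\qquad\Lambda=\frac{w^2}h+\ln n,\qquad N=\big\lceil e^{30K^2\Lambda}\big\rceil.$$
Then $\Lambda=O(\rho^2/\alpha+\log n)$. By (3), $\Lambda/h\leqslant C_1^2/C^2+1/C$. Taking $C$ large, we may therefore assume that
$$h\geqslant K^6\Lambda.\tag{6}$$
The targets are the integers from $\Delta_{\max}=\lfloor n/2-K^2\sqrt{n\Lambda}\rfloor$ down to $\Delta_{\min}=\lceil h/2\rceil$. By (6), $\Delta_{\max}\geqslant n/3\geqslant\Delta_{\min}$. For the target $\Delta$, set
$$\tau=\frac{Kn}{n-2\Delta}\sqrt{\frac\Lambda\Delta},\qquad\gamma=\Big\lfloor\frac{\Delta(n-2\Delta)}{20n}\Big\rfloor.\tag{7}$$

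The following lemma is the core of the proof. Near the target, the loss has no local minima, it determines the level to within $\gamma$, and it can be estimated accurately. All three properties come from one change of measure, given in Appendix B.4.

**Lemma 4.5.** *For every target $\Delta$ we have $\tau\leqslant1/K$ and $\gamma\geqslant2$. If $d=d(x)$ satisfies $|d-\Delta|\leqslant5\gamma$, then the following hold.*

- **B1** *Some $x'\in S_1(x)$ has $L(x')\leqslant(1-10/n)L(x)$.*
- **B2** *$\ell^+(d-\gamma)\leqslant n^{-30}\ell^-(d)$.*
- **B3** *With ideal tests, $\mathbb P\big[|\hat L(x)-L(x)|>L(x)/n\big]\leqslant n^{-20}$.*

> **Algorithm 2** Local search on the loss
>
> 1. Sample $x$ uniformly.
> 2. For $\Delta=\Delta_{\max},\Delta_{\max}-1,\dots,\Delta_{\min}$, run a *phase* of at most $n^4$ iterations, with $\tau$ given by (7). In each iteration:
>    - sample $x'\sim S_1(x)$ and compute fresh estimates $\hat L(x)$ and $\hat L(x')$;
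>    - if $\hat L(x)\leqslant\ell^-(\Delta)$, end the phase;
>    - otherwise, if $\hat L(x')\leqslant(1-5/n)\hat L(x)$, set $x\leftarrow x'$.
> 3. Run $\mathrm{Finish}(x)$.

An iteration takes two generations. The first creates $x'$ and keeps $\{x,x'\}$. The second creates the tested offspring and their opponents, and keeps one of $x$ and $x'$. This is therefore a $2$-individual algorithm whose individuals differ in at most one bit. It takes $e^{O(\Lambda)}$ steps.

### 4.4 Proof of Theorem 4.1

*Lower bound.* If $\rho^2/\alpha\leqslant\ln n$, use Lemma 1.4. Otherwise $\alpha<1/\ln n$ and $\rho^2n>\alpha n\ln n\geqslant25$, so Lemma 4.3 applies. By (3) we have $k\leqslant2\alpha n$. Hence $\mathsf T_*=\Omega(e^{\rho^2/(100\alpha)})$, as required.

*Upper bound.* We first analyse Algorithm 2 with ideal tests.

**Claim 4.6.** *If the phase with target $\Delta$ starts with $d(x)\leqslant\Delta+2\gamma$, then with probability at least $1-n^{-10}$ it ends with $d(x)<\Delta+\gamma$.*

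*Proof of Claim 4.6.* Every string has $\mu_x$-probability at least $4^{-n}$, and $w\leqslant n$ by (6). Hence $\ell^-\geqslant4^{-n}$ and $4^{-n}\leqslant L\leqslant1$ everywhere.

By (5) and **B2**, the initial loss is at most $\ell^+(\Delta+2\gamma)<\ell^-(\Delta+3\gamma)$. So $d(x)<\Delta+3\gamma$ for as long as the loss does not increase. Consider an iteration that starts with $d(x)<\Delta+3\gamma$.

Suppose first that $d(x)\leqslant\Delta-\gamma$. Then $L(x)\leqslant n^{-30}\ell^-(\Delta)$ by (5) and **B2**. Call the iteration *accurate* if $\hat L(x)\leqslant\ell^-(\Delta)$. By Markov's inequality this fails with probability at most $n^{-30}$. An accurate iteration ends the phase at a level of the required size.

Suppose instead that $d(x)>\Delta-\gamma$. Then Lemma 4.5 applies to both $x$ and $x'$. Call the iteration *accurate* if both estimates have relative error at most $1/n$. By **B3** this fails with probability at most $2n^{-20}$. An accurate iteration has three properties.

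- If $\hat L(x)\leqslant\ell^-(\Delta)$, then $L(x)\leqslant2\ell^+(\Delta)<\ell^-(\Delta+\gamma)$ by **B2**. The phase then ends with $d(x)<\Delta+\gamma$.
- If $x'$ is accepted, then $L(x')\leqslant\frac{(1-5/n)(1+1/n)}{1-1/n}L(x)\leqslant(1-1/n)L(x)$.
- If $x'$ is a neighbour as in **B1** and the phase does not end, then $x'$ is accepted. This is because $(1+1/n)(1-10/n)\leqslant(1-5/n)(1-1/n)$.

By induction and a union bound, with probability at least $1-2n^{-16}$ all iterations are accurate and the loss never increases. In that event there are at most $2n^2$ acceptances, since $4^{-n}\leqslant L\leqslant1$.

Each iteration of the second type draws a neighbour as in **B1** with conditional probability at least $1/n$. So the probability of $n^4$ accurate iterations, none of which meets the stopping condition, is at most $\mathbb P[\mathrm{Bin}(n^4,1/n)\leqslant2n^2]=e^{-\Omega(n^2)}$. The claim follows. ⊡

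Let $\gamma'$ be the value in (7) for the next target $\Delta-1$. Then $\gamma'\geqslant\gamma-1\geqslant\gamma/2$, so $d(x)<\Delta+\gamma$ implies $d(x)\leqslant(\Delta-1)+2\gamma'$. Claim 4.6 can therefore be applied to the phases in turn.

Condition on the initial string having $d(x)\leqslant\Delta_{\max}$. With probability at least $1-n^{-9}$, the last phase ends with $d(x)<\frac{21}{20}\lceil h/2\rceil<h$, and Lemma 1.3 applies. A run uses $e^{O(\Lambda)}=e^{O(n)}$ tests. By Lemma 4.4, the runs with real and ideal tests can be coupled to coincide with probability $1-o(1)$. The real algorithm thus succeeds with conditional probability $1-o(1)$.

Finally, $1/2-\Delta_{\max}/n\leqslant2K^2\sqrt{\Lambda/n}$. By (A.1), the initial string has $d(x)\leqslant\Delta_{\max}$ with probability at least $2^{-16K^4\Lambda}/(n+1)=e^{-O(\Lambda)}$. Restarting gives $\mathsf T_2\leqslant e^{O(\Lambda)}$, which completes the proof. □

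## 5 CONCLUDING REMARKS

For fixed $\alpha$, a second individual raises the deception that mutation can overcome in polynomial time from $n^{O(\log n)}$ opponents to any fixed fraction below one half of all $2^n$ opponents. Algorithm 1 uses the second individual as an unrelated opponent of nearly equal strength. Algorithm 2 uses it to keep a parent alive while the offspring of its child are examined. The second use requires no diversity in the population that is retained.

Theorems 3.1 and 4.1 are tight only up to constant factors in the exponent. In particular, the degree of the polynomial in Corollary 4.2 is very large, and Algorithm 2 is not meant for practical use. It would be interesting to find the true degree for mutation-only algorithms at a constant deception rate. Algorithm 1 also relies on parity to avoid results within a level, and we do not know whether it keeps its full range of $m$ under standard bit mutation.

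## A STANDARD INEQUALITIES

**Theorem A.1** (Hoeffding [8]). *Let $X$ be a sum of $k$ random variables with values in $[-1,1]$, which are either independent or drawn without replacement from a fixed finite list. Then $\mathbb E[e^{u(X-\mathbb E[X])}]\leqslant e^{u^2k/2}$ for all real $u$. For $t>0$, each of the events $X\geqslant\mathbb E[X]+t$ and $X\leqslant\mathbb E[X]-t$ has probability at most $e^{-t^2/(2k)}$.*

**Theorem A.2** (Darroch [4]). *A sum of independent Bernoulli variables has a mode within distance $1$ of its mean.*

We also use the elementary estimates
$$\frac{2^{H(j/n)n}}{n+1}\leqslant\binom nj\leqslant\frac{2^n}{\sqrt n},\qquad H(\tfrac12-u)\geqslant1-4u^2,\tag{A.1}$$
$$(n/q)^q\leqslant\binom nq\leqslant|B_q|\leqslant(en/q)^q\qquad(1\leqslant q\leqslant n).\tag{A.2}$$

## B DEFERRED PROOFS

### B.1 Proof of Lemma 3.2

Depth is unchanged by complementing a string. We may therefore assume that $d:=d(x)\leqslant n/2$ and $r=r'\leqslant n/2$. Write $j=j(x)=A-d$.

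The difference $d(y)-d$ is a sum of $r$ signs drawn without replacement, and
$$\bar d:=\mathbb E[d(y)]=d+r(1-2d/n)\leqslant n/2.$$
Since $1-2d/n\geqslant\lambda+2j/n$, we have
$$A-(n-\bar d)\leqslant A-\bar d\leqslant j(1-2r/n)-\lambda r\leqslant j_+-\lambda r.$$
By Theorem A.1, each of $e^{\lambda(A-d(y))}$ and $e^{\lambda(A-n+d(y))}$ has expectation at most $\exp(\lambda j_+-\lambda^2r/2)$. Their maximum is $\phi(y)$, which proves the first statement.

If $r\leqslant j$, then $d(y)\leqslant A$, so $\phi(y)$ equals the first of these two variables. This proves the second statement.

For uniform $y$, Theorem A.1 gives $\mathbb E[\phi(y)]\leqslant2\exp(\lambda(A-n/2)+\lambda^2n/8)\leqslant2$. □

### B.2 Proof of Lemma 3.3

Let $q=D+1$. If $q>\alpha^2n/(49e)$, repeatedly create a uniformly random offspring and keep it if it beats its parent. This takes expected time $O(2^n)=e^{O(D)}$.

Otherwise let $r=6q+1$ and $M=\binom{\lceil\alpha n\rceil}r$. We have $r\leqslant7q\leqslant\alpha n$ and $(\alpha n/(7q))^2\geqslant en/q$. By (A.2), $(en/q)^q\geqslant|B_q|\geqslant\max\{m,n\}$. Hence
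$$M\geqslant(\alpha n/r)^r\geqslant(en/q)^{3q}\geqslant n^2m.$$

For $\lceil8n(e/\alpha)^r\rceil$ generations, sample $x'\sim S_r(x)$ and accept it if it beats $x$. As $r$ is odd, $x'$ and $x$ are never on the same level.

While $d(x)\geqslant\alpha n$, at least $M$ possible offspring have a lower level than $x$, and at most $m$ form a deceptive pair with $x$. An offspring is therefore accepted with probability at least $(M-m)/\binom nr\geqslant\frac12(\alpha/e)^r$. An accepted offspring has a higher level with probability at most $m/(M-m)\leqslant2/n^2$.

By Markov's inequality, with probability at least $3/4$ the process enters the honest ball or makes $n$ acceptances in the allotted time. With probability at least $1-2/n$, none of the first $n$ acceptances raises the level. If both events occur, the process enters the honest ball, and by **A1** it never leaves. Running $\mathrm{Finish}(x)$ now gives a constant success probability in $O(n(e/\alpha)^r+n\log n)$ steps. Restarts complete the proof. □

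### B.3 Proof of Lemma 4.4

Let $z$ be uniform. We first choose $C_1$ so that
$$\mathbb P[|s(z)|<w]\geqslant2\rho+1/n.\tag{8}$$
If $w\geqslant\sqrt{n/\varepsilon}$, then Chebyshev's inequality bounds the left side below by $1-\varepsilon\geqslant2\rho+\varepsilon$.

Suppose that $w<\sqrt{n/\varepsilon}$. The interval $(-w,w)$ contains at least $w/2$ possible values of $s(z)$. By Stirling's formula, each has probability at least $c_1/\sqrt n$ for some $c_1=c_1(\varepsilon)>0$. Taking $C_1=\max\{4,4/c_1\}$ gives (8).

If $s(y)\geqslant w$, then **A0**, **A2** and the symmetry of $s(z)$ give
$$\mathbb E[g(y,z)]\geqslant\mathbb P[s(z)<w]-\mathbb P[s(z)\geqslant w]-2\rho=\mathbb P[|s(z)|<w]-2\rho\geqslant1/n.$$
In the same way, $s(y)\leqslant-w$ implies $\mathbb E[g(y,z)]\leqslant-1/n$. Theorem A.1 with $k=n^4$ and $t=n^3$ finishes the proof. □

### B.4 Proof of Lemma 4.5

#### B.4.1 The parameters

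If $\Delta\geqslant n/4$, then $(n-2\Delta)\sqrt\Delta\geqslant K^2n\sqrt\Lambda$ by the choice of $\Delta_{\max}$. If $\Delta<n/4$, then (6) gives $(n-2\Delta)\sqrt\Delta\geqslant(n/2)\sqrt{h/2}\geqslant K^2n\sqrt\Lambda$. In both cases $\tau\leqslant1/K$. Put
$$\sigma=\tau\,\frac{n-2\Delta}n=K\sqrt{\Lambda/\Delta},\qquad\text{so that}\qquad\frac K{\sqrt n}\leqslant\sigma\leqslant\tau\quad\text{and}\quad\sigma^2\Delta=K^2\Lambda.$$
We have $\Delta(n-2\Delta)/n=\sigma\Delta/\tau\geqslant K^2\sqrt{\Lambda\Delta}\geqslant K^2$. Hence $\gamma\geqslant2$ and $\gamma\geqslant\sigma\Delta/(40\tau)$. Also $w^2\leqslant h\Lambda\leqslant2\Delta\Lambda$. These facts give
$$\gamma\tau\sigma\geqslant K^2\Lambda/40,\qquad\sigma w\leqslant2K\Lambda,\qquad w\leqslant\sigma n/K.\tag{9}$$
Finally, $5\gamma\leqslant\min\{\Delta/4,(n-2\Delta)/8\}$. The assumption $|d-\Delta|\leqslant5\gamma$ therefore implies
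$$\tfrac34\Delta\leqslant d\leqslant\tfrac54\Delta,\qquad\tfrac34\sigma n\leqslant\tau(n-2d)\leqslant\tfrac54\sigma n.\tag{10}$$

#### B.4.2 A change of measure

Write $\mu=\mu_x$. Let $\xi_i=1$ if $y_i=x_i$, and $\xi_i=-1$ otherwise. Under $\mu$, these signs are independent with mean $\tau=\tanh\beta$, where $0<\beta\leqslant2/K$. Let $U$ be their sum over the $n-d$ correct positions of $x$, and let $V$ be their sum over the $d$ wrong positions. Then
$$s(y)=U-V,\qquad n-2d_H(x,y)=U+V.$$

For $0\leqslant\theta\leqslant2\sigma$, define $Z=\mathbb E_\mu[e^{-\theta s}]$ and $\nu(y)=\mu(y)e^{-\theta s(y)}/Z$. Under $\nu$ the signs are still independent. Their means are $\tanh(\beta-\theta)$ at correct positions and $\tanh(\beta+\theta)$ at wrong positions. These arguments lie in $[-\frac12,\frac12]$, where $\frac34\leqslant\tanh'\leqslant1$.

As a function of $\theta$, the mean $\mathbb E_\nu[s]$ therefore starts at $\tau(n-2d)$ and has derivative in $[-n,-\frac34n]$. By (9) and (10), $\tau(n-2d)+w+2$ lies in $[\frac34\sigma n,\frac32\sigma n]$. So we can fix $\theta$ with
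$$\mathbb E_\nu[s]=-w-2,\qquad\tfrac34\sigma\leqslant\theta\leqslant2\sigma.$$
By (10), this choice satisfies
$$\tfrac25K^2\Lambda\leqslant\theta^2d\leqslant5K^2\Lambda.\tag{11}$$

Under $\nu$, the variable $(n-s)/2$ is a sum of $n$ independent Bernoulli variables. Each of its modes has probability at least $1/(n+1)$. By Theorem A.2, $\nu(-w-4\leqslant s\leqslant-w)\geqslant1/(n+1)$, and so
$$\ell^-(d)\geqslant\frac{Ze^{-\theta(w+4)}}{n+1}.$$
Since $w\geqslant4$ and $\theta w\leqslant4K\Lambda$, it follows that
$$Ze^{\theta w}\leqslant(n+1)e^{3\theta w}\ell^-(d)\leqslant e^{13K\Lambda}\ell^-(d).\tag{12}$$

Let $E$ be the event that $V-\tau d\notin[\theta d/2,\,2\theta d]$. We have $\mathbb E_\nu[V]-\tau d\in[\frac34\theta d,\theta d]$. By Theorem A.1 and (11), $\nu(E)\leqslant2e^{-\theta^2d/32}\leqslant2e^{-K^2\Lambda/80}$. Using (12), $K=2000$ and $\Lambda\geqslant\ln n$, we obtain
$$\mu(\{s<w\}\cap E)\leqslant Ze^{\theta w}\nu(E)\leqslant n^{-30}\ell^-(d)\leqslant n^{-30}L(x).\tag{13}$$
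Thus, whatever the values of $\omega$ in the band, almost all of the loss comes from offspring that retain unusually many of the wrong bits of $x$.

#### B.4.3 Verification of B1–B3

**B1:** Let $x^i$ be $x$ with bit $i$ flipped. Then
$$\frac{\mu_{x^i}(y)}{\mu(y)}=\frac{1-\tau\xi_i}{1+\tau\xi_i}=1-\frac{2\tau(\xi_i-\tau)}{1-\tau^2}.$$
Summing over the wrong positions gives
$$\sum_{i:\,x_i\neq x_i^*}\big(L(x)-L(x^i)\big)=\frac{2\tau}{1-\tau^2}\,\mathbb E_\mu\big[\omega(y)(V-\tau d)\big].$$
We always have $V-\tau d\geqslant\theta d/2-3d\cdot\mathbb 1(E)$. By (4) and (13), the last expectation is at least
$$(\theta/2-3n^{-30})\,d\,L(x)\geqslant\theta d\,L(x)/3.$$
Some wrong position $i$ therefore satisfies
$$L(x)-L(x^i)\geqslant\tfrac23\tau\theta L(x)\geqslant\tfrac12\sigma^2L(x)\geqslant\tfrac{10}nL(x).$$

**B2:** The normaliser $Z$ is a product over positions. A correct position contributes $(1-\tau\tanh\theta)\cosh\theta$, and a wrong position contributes $(1+\tau\tanh\theta)\cosh\theta$. Apply Markov's inequality to $e^{-\theta s}$ for a parent at level $d-\gamma$, keeping the same $\theta$. This gives
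$$\ell^+(d-\gamma)\leqslant e^{\theta w}Z\Big(\frac{1-\tau\tanh\theta}{1+\tau\tanh\theta}\Big)^{\gamma}\leqslant e^{\theta w}Z\,e^{-2\gamma\tau\tanh\theta}.$$
We have $2\tanh\theta\geqslant\frac32\theta\geqslant\sigma$. By (9) and (12),
$$\ell^+(d-\gamma)\leqslant e^{13K\Lambda-K^2\Lambda/40}\ell^-(d)\leqslant n^{-30}\ell^-(d).$$

**B3:** Let $p_r=\mathbb E[\hat p_r]$, so that $L:=L(x)=\sum_rb_rp_r$. Put $a=w+2\tau d+4\theta d$. Split $L=L_1+L_2$ and $\hat L(x)=\hat L_1+\hat L_2$, where index $1$ collects the radii with $n-2r\geqslant a$ and index $2$ collects the rest.

If $s<w$ and $U+V=s+2V\geqslant a$, then $V-\tau d>2\theta d$, so $E$ occurs. Hence $L_1\leqslant n^{-30}L$ by (4) and (13). As $\hat L_1$ is non-negative with mean $L_1$, Markov's inequality gives
$$\mathbb P\big[|\hat L_1-L_1|>L/(2n)\big]\leqslant2n^{-29}.\tag{14}$$

The remaining radii have total weight $W=\mu(U+V<a)$. By Markov's inequality and the independence of $U$ and $V$,
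$$W\leqslant e^{\theta a}\,\mathbb E_\mu[e^{-\theta U}]\,\mathbb E_\mu[e^{-\theta V}]=e^{\theta a}Z\,\frac{\mathbb E_\mu[e^{-\theta V}]}{\mathbb E_\mu[e^{\theta V}]}.$$
The numerator is at most $e^{-\theta\tau d+\theta^2d/2}$ by Theorem A.1. The denominator is at least $e^{\theta\tau d}$ by Jensen's inequality. Together with (11), (12) and (5), this yields
$$W\leqslant Ze^{\theta w}e^{9\theta^2d/2}\leqslant e^{13K\Lambda+23K^2\Lambda}L.$$
The estimates $\hat p_r$ are independent, and $b_r\leqslant W$ for each of these radii. Hence
$$\operatorname{Var}[\hat L_2]\leqslant\sum_{r:\,n-2r<a}\frac{b_r^2p_r}N\leqslant\frac{WL}N\leqslant n^{-30}L^2.$$
By Chebyshev's inequality, $\mathbb P[|\hat L_2-L_2|>L/(2n)]\leqslant4n^{-28}$. Combining this with (14) proves **B3**. □
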